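\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath, amsfonts, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ETI}{\mathrm{ETI}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}

\begin{document}

\title{A square-root law for nonadaptive pooled testing\\ with false negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a pooled test is never positive in error, but detects an infected pool only with a fixed probability $u<1$, independently of other tests. How many tests must be spent for each infected individual found, if no healthy individual is to be declared infected?

Our main result concerns one nonadaptive stage of $T\to\infty$ tests on an unlimited population with known prevalence $p\le 1/2$, where $\ln(1/p)=o(T)$ and the chance of any false declaration must vanish. Provided $\ln(1/p)/\sqrt{\ln T}$ tends to $0$ or to $\infty$, the optimum over all designs and decoders is asymptotic to
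\[ \max\left\{\frac{\ln(1/p)}{C},\ \min\left\{\ee\sqrt{\frac{\ln T}{u\ln\frac1{1-u}}},\ \frac1{pu}\right\}\right\}, \]
where $C$ is the capacity of the Z-channel. In the remaining window, the formula is an asymptotic lower bound and is correct up to a constant factor.

We also treat the model where every case must be confirmed by an individual test. If confirmatory tests may be repeated, the optimal cost is asymptotic to $\ln(1/p)/C$ as $p\to0$, and two stages achieve it. If they may not, some adaptive scheme beats individual testing precisely when Dorfman's does.
\end{abstract}

\section{Introduction}

\subsection{The problem}

A laboratory that is short of tests can mix samples together and test the mixtures \cite{dorfman}. Most of the theory of such pooled testing counts the tests needed to classify everybody. (See \cite{survey} for a survey.) Aldridge \cite{aldridge} argued that, on a limited budget, one should instead find as many infected individuals as possible without sending anyone healthy into isolation. If a scheme uses $T$ tests and finds $K$ infected individuals, its \emph{expected number of tests per infected individual found} is
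\[ \ETI=\E T/\E K , \]
which we wish to minimise. He gave schemes for a `practical' model with imperfect tests and for a `theoretical' model with perfect tests.

For perfect tests, with $k=n^\alpha$ infected individuals among $n$, McMorrow and Scarlett \cite{ms} have since shown that nonadaptive schemes reach the counting bound of $\log_2(n/k)$ tests per case. For imperfect tests, the sharp results we know of concern other goals. Approximate recovery \cite{sc,coupling} allows healthy individuals to be declared infected. Exact recovery \cite{sj,hintze} allows nobody to be missed, and nonadaptively it costs order $\min\{k\ln n,n\}$ tests even without noise \cite{bps}.

Imperfect sensitivity changes the problem. As Aldridge observes, no number of negative results can then clear anyone, so only a positive individual test proves an infection. We ask how close a single stage of pooled tests can come to such a proof, and at what price.

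Here is a rough form of the answer. Let the sensitivity be $u$, and suppose a typical individual lies in $B$ tests that contain no other infected individual. If she is infected, about $uB$ of these tests are positive. Were she healthy, each of those positives would have to come from some other infected individual, whose own $B$ tests had all failed. This has probability about $(1-u)^{uB^2}$, so the exponent is \emph{quadratic} in $B$. Avoiding every false declaration in a run of $T$ tests should therefore cost order $\sqrt{\ln T}$ tests per case.

Our main result, Theorem~\ref{thm:main}, proves this square-root law for arbitrary nonadaptive designs. It gives the optimal ETI with its sharp constant, except where $\ln(1/p)$ is of order $\sqrt{\ln T}$, for prevalence $p$. There we obtain the optimum only up to a constant factor. Theorems~\ref{thm:cut} and~\ref{thm:two} give optimality results for the practical model.

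\subsection{The models}

We use the two models of \cite{aldridge}, but allow imperfect sensitivity in both. They share these assumptions.
\begin{itemize}
\item A scheme may sample any finite number $n$ of individuals. Each is infected independently with known probability $p$. We write $S$ for the infected set, and put $k=pn$, $q=1-p$ and $L=\ln(1/p)$.
\item The sensitivity $u\in(0,1)$ is fixed and known, and $v=1-u$. Each test has an independent \emph{coin}, which equals $1$ with probability $u$. The test is positive exactly when its pool meets $S$ and its coin is $1$.
\item The scheme declares a set $\hat S$ to be infected. The number found is $K=|\hat S|$ if $\hat S\subseteq S$, and $K=0$ otherwise.
\end{itemize}

In the \emph{practical model}, declarations must be certain.
\begin{itemize}
\item An individual may be declared only after a positive individual test.
\item Our schemes use a stage of pooled tests followed by a stage of individual tests. Our lower bounds allow any adaptive scheme with $\E T<\infty$.
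\end{itemize}

In the \emph{theoretical model}, there is no second stage.
\begin{itemize}
\item All $T$ tests are chosen in advance, and $T\to\infty$.
\item The prevalence $p=p(T)\le1/2$ is arbitrary, subject to $L=o(T)$.
\item We require $\PP(\hat S\not\subseteq S)\to0$. (Our lower bounds hold even without this requirement.)
\end{itemize}

A test is \emph{private} to $i$ if $i$ is its only infected member. A positive private test is a \emph{witness} for $i$. With $h$ the binary entropy in nats, the capacity of our noise channel, the Z-channel, is
\[ C=\max_{0\le\beta\le1}\big(h(u\beta)-\beta h(u)\big)=\ln\big(1+uv^{v/u}\big). \]
We write `whp' for `with probability tending to $1$'. For random quantities, $o(\cdot)$ is meant in probability.

\section{Results for the practical model}

Individual testing has ETI $1/(pu)$. We first ask when anything does better, a question that Ungar \cite{ungar} answered for the classical noiseless problem. Dorfman's algorithm tests disjoint pools of size $s$, then tests each member of each positive pool once. Its ETI is
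\[ \frac{1/s+u(1-q^s)}{pu^2}, \]
which is below $1/(pu)$ exactly when $usq^s>1$.

\begin{theorem}\label{thm:cut}
In the practical model, suppose each individual may be tested alone at most once. Then every adaptive scheme has
\[ \ETI\ge\frac{1}{pu\,\max\{1,\ u\max_s sq^s\}} . \]
Hence some scheme beats individual testing if and only if Dorfman's algorithm does, that is, if and only if $p<p^*(u)=\max_s\big(1-(us)^{-1/s}\big)$. The maxima are over positive integers $s$.
\end{theorem}

\begin{IEEEproof}
We may assume the scheme is deterministic. Let $T'$ count the individual tests and $T''$ the pooled tests. Let $\alpha_i$ and $\beta_i$ be the probabilities that $i$ is tested alone, given $i\in S$ and $i\notin S$ respectively. Then $\E T'=\sum_i(p\alpha_i+q\beta_i)$, so
\begin{equation}\label{eq:cut}
\E K\le pu\sum_i\alpha_i=pu\Big(\E T'+q\sum_i(\alpha_i-\beta_i)\Big).
\end{equation}

Run the scheme with $i$ infected and with $i$ healthy, keeping the other statuses and the coins the same. The runs agree until the outcome of the first witness for $i$. If there is no witness, or if the first is an individual test, then $i$ is tested alone in both runs or in neither. Hence $\sum_i(\alpha_i-\beta_i)\le\E W/p$, where $W$ counts the pooled tests that are somebody's first witness.

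Fix a history after which the pool $A$ is tested, and fix $S_0=S\setminus A$. If some earlier positive test misses $S_0$, then a sole infected member of $A$ already has a witness, so this test cannot count towards $W$.

Otherwise, the conditional probability that $S\cap A=F$ is proportional to $(p/q)^{|F|}v^{m(F)}$, where $m(F)$ counts the earlier tests that meet $F$ but not $S_0$. Put $z_i=(p/q)v^{m(\{i\})}$. Since $m(F)\le\sum_{i\in F}m(\{i\})$, the conditional probability that $|S\cap A|=1$ is at most
\[ \frac{\sum_{i\in A}z_i}{\prod_{i\in A}(1+z_i)}\le\frac pq\max_s sq^s . \]
The inequality holds because the ratio is monotone in each $z_i\in[0,p/q]$, and so is largest when every $z_i$ is $0$ or $p/q$. A witness also needs its coin to be $1$, so $(q/p)\,\E W\le u\max_s sq^s\,\E T''$. Substituting into \eqref{eq:cut} gives the result.
\end{IEEEproof}

At low prevalence, we can find the optimal ETI itself.

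\begin{theorem}\label{thm:two}
In the practical model, suppose individual tests may be repeated. Every adaptive scheme has $\ETI\ge L/C$. As $p\to0$, two-stage schemes achieve $\ETI=(1+o(1))L/C$.
\end{theorem}

The proof uses two lemmas, which we need again in the next section. The first adapts the usual capacity bound \cite{bja}.

\begin{lemma}\label{lem:info}
Every scheme, adaptive or not, satisfies $L\,\E K\le C\,\E T+\ln2$. The term $\ln 2$ can be dropped if $\hat S\subseteq S$ almost surely.
\end{lemma}

\begin{IEEEproof}
We may assume the scheme is deterministic. Let $Y$ be the sequence of outcomes. Given the earlier outcomes, each test is one use of the channel, so the chain rule gives $I(S;Y)\le C\,\E T$.

If $S$ and $Y$ were independent, with the same marginals, then $\ee^{LK}$ would have expectation at most $1+\E\big[p^{|\hat S|}\ee^{L|\hat S|}\big]=2$. The variational formula for relative entropy therefore gives $L\,\E K\le I(S;Y)+\ln2$.

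If $\hat S\subseteq S$ almost surely, then the posterior of $S$ is supported on an event of prior probability $p^{|\hat S|}$. Its relative entropy from the prior is then at least $L|\hat S|$, so $L\,\E K\le I(S;Y)$.
\end{IEEEproof}

The second lemma gives approximate recovery at capacity. This is known for $k=n^\alpha$ \cite{sc,coupling}, but we need it for all scalings. Our proof combines separate decoding of individuals \cite{separate} with the successive decoding used for multiple-access channels \cite{ru}.

\begin{lemma}\label{lem:list}
Fix $\varepsilon>0$, and let $p\to0$ and $k\to\infty$. There is a random nonadaptive design with $T_1=\lfloor(1+\varepsilon)kL/C\rfloor$ tests from which one can compute a shortlist $S_1$ with $|S_1\triangle S|=o(k)$.
\end{lemma}

\begin{IEEEproof}
Put $\pi(y)=u(1-\ee^{-y})$, and define
\[ f(y)=h(\pi(y))-(1-\ee^{-y})h(u),\qquad D(y)=u\ln\frac u{\pi(y)}+v\ln\frac v{1-\pi(y)} . \]
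Choose $\lambda$ with $f(\lambda)=C$. Differentiation gives $f+f'=D$, and $f(0)=0$, so
\[ C=\int_0^\lambda \ee^{y-\lambda}D(y)\,\mathrm dy . \]
For $1\le\ell\le m$, put $y_\ell=\ell\lambda/m$ and $g_\ell=\ee^{y_\ell-\lambda}D(y_\ell)>0$, and let $G=(\lambda/m)\sum_\ell g_\ell$. By Fatou's lemma, we can fix $m$ so large that $(1+\varepsilon)G/C=1+2\gamma$ for some $\gamma>0$.

\emph{The design.} Split the individuals into $m$ layers, with sizes proportional to the $g_\ell$ up to rounding. Layer $\ell$ is expected to contain $k_\ell\sim k\lambda g_\ell/(mG)$ infected individuals. Each of its members picks $r_\ell=\lfloor\lambda T_1/(mk_\ell)\rfloor$ tests to join, uniformly with replacement. Thus $r_\ell g_\ell\sim(1+2\gamma)L$. We condition on $S$, and may assume that layer $\ell$ has $(1+o(1))k_\ell$ infected members. Together these make $(1+o(1))\lambda T_1/m$ picks.

\emph{The decoder.} We decode the layers in the order $m,m-1,\dots,1$. At layer $\ell$, call a test \emph{live} if it has no infected member in a higher layer. With $\pi=\pi(y_\ell)$, give test $t$ the weight
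\[ w_t=\begin{cases}\ln(u/\pi)&\text{if it is live and positive,}\\ \ln(v/(1-\pi))&\text{if it is live and negative,}\\0&\text{otherwise.}\end{cases} \]
Define $\hat w_t$ in the same way, but with the shortlisted members of the higher layers in place of the infected ones. We shortlist a member of layer $\ell$ if the sum of $\hat w_t$ over its picks is at least $(1+\gamma)L$.

Suppose inductively that the higher layers contain $o(k)$ errors. Then $\hat w_t\ne w_t$ for only $o(kL)=o(T_1)$ tests. All the weights are bounded.

\emph{Healthy individuals.} By the law of large numbers for balls in bins, a proportion $\ee^{y_\ell-\lambda}+o(1)$ of the tests are live, and a proportion $\pi+o(1)$ of those are positive. So the average of $\ee^{w_t}$ over all tests is $1+o(1)$, and the same holds for $\ee^{\hat w_t}$. The picks of a healthy member of layer $\ell$ are independent of $\hat w$. By Markov's inequality, its conditional probability of being shortlisted is at most $(1+o(1))^{r_\ell}\ee^{-(1+\gamma)L}=o(p)$. Hence $o(k)$ healthy members are shortlisted.

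\emph{Infected individuals.} For an infected member of layer $\ell$, the weight $w_t$ of a pick depends only on the coin of $t$ and on whether $t$ is live. Given the coins and the picks of the higher layers, these $r_\ell$ weights are independent with mean $g_\ell+o(1)$. So all but $o(k)$ infected members have $w$-sum at least $(1+3\gamma/2)L$.

Let $X_t$ be the number of times test $t$ is picked by infected individuals. Since $\E\sum_tX_t^2=O(T_1)$, Cauchy--Schwarz shows that only $o(T_1)$ of these picks have $\hat w_t\ne w_t$. Replacing $w$ by $\hat w$ therefore changes the sum by more than $\gamma L/2$ for only $o(k)$ infected individuals. This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
The lower bound is Lemma~\ref{lem:info}. For the upper bound, apply Lemma~\ref{lem:list} to blocks of $\lceil L/p\rceil$ individuals. If a block has $|S_1|\le2k$, test each shortlisted individual alone $\lceil\sqrt L\rceil$ times. This finds $(1-o(1))k$ individuals per block with $o(kL)$ further tests. Now let $\varepsilon\to0$.
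\end{IEEEproof}

Table~I lists the constants in our theorems for the sensitivities considered in \cite{aldridge}.

\begin{table}[h]
\caption{The constants of Theorems 1, 2 and 3}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccc}
\hline
 & $u=0.6$ & $u=0.7$ & $u=0.8$ & $u=0.9$\\ \hline
$p^*(u)$ & $0.197$ & $0.227$ & $0.253$ & $0.282$\\
$1/C$ & $3.55$ & $2.86$ & $2.33$ & $1.89$\\
$\ee/\sqrt{u\ln(1/v)}$ & $3.67$ & $2.96$ & $2.40$ & $1.89$\\ \hline
\end{tabular}
\end{table}

\section{Results for the theoretical model}

We now remove the confirmatory stage. This is our main result.

\begin{theorem}\label{thm:main}
Fix $u\in(0,1)$, and let $T\to\infty$ with $p\le1/2$ and $L=o(T)$. Put
\[ \ETI^*=\max\big\{\ETI_{\mathrm{info}},\ \min\{\ETI_{\mathrm{grid}},\ETI_{\mathrm{ind}}\}\big\}, \]
where
\[ \ETI_{\mathrm{info}}=\frac LC,\qquad \ETI_{\mathrm{grid}}=\ee\sqrt{\frac{\ln T}{u\ln(1/v)}},\qquad \ETI_{\mathrm{ind}}=\frac1{pu}. \]
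Then the following hold in the theoretical model.
\begin{enumerate}
\item[(a)] Every scheme has $\ETI\ge(1-o(1))\ETI^*$.
\item[(b)] If $L/\sqrt{\ln T}$ tends to $0$ or to $\infty$, some scheme has $\ETI\le(1+o(1))\ETI^*$.
\item[(c)] In all cases, some scheme has $\ETI=O(\ETI^*)$, with a constant depending only on $u$.
\end{enumerate}
\end{theorem}

We prove the lower bound first, then give two schemes.

\subsection{The lower bound}

Lower bounds for nonadaptive exact recovery look for an individual whose status can be changed with little or no effect on the outcomes \cite{linear,bps,hintze}. That is not enough here, since a decoder can decline to declare such individuals. Instead, we exchange one declared individual for a whole set of healthy pool-mates, who take over its witnesses.

The difficulty is that, in an irregular design, those pool-mates might be tested much more heavily than the individual they replace. We handle this by ranking the members of each pool and, where possible, taking substitutes only from lower in the ranking.

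\begin{lemma}\label{lem:lower}
For each $\varepsilon>0$ there is $B_0=B_0(u,\varepsilon)$ with the following property. For all $B\ge B_0$ and $p\le1/2$, every nonadaptive scheme with $T$ tests satisfies
\[ \E K\le(1+\varepsilon)\,T\max\Big\{pu,\frac1{\ee B}\Big\}+v^{-uB^2}\,\PP(\hat S\not\subseteq S). \]
\end{lemma}

\begin{IEEEproof}
By averaging, we may assume the scheme is deterministic, with pools $A_1,\dots,A_T$. Put $\rho=\max\{pu,1/(\ee B)\}$, and fix $\eta\in(0,1)$ with $1/(1-\eta)<1+\varepsilon$. In this proof, $o(\cdot)$ refers to $B\to\infty$, uniformly in $p$ and in the scheme.

\emph{Ranking the pools.} Let $c_j(U)$ be the number of tests that contain $j$ and miss the set $U$. For $i\in S$, let $b_i=c_i(S\setminus\{i\})$ be its number of private tests, and let $a_i$ be its number of witnesses.

In test $t$, give each member $j$ the \emph{key} $c_j(S\setminus A_t)$. Rank the members $1,2,\dots$ by increasing key, breaking ties by label. Call $t$ \emph{heavy} if every member other than the first has key at least $B^{3/2}$. In particular, individual tests are heavy. We use two facts.
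\begin{itemize}
\item The keys depend only on $S\setminus A_t$. Given this set, a test of size $s$ is private to any specified member with probability $pq^{s-1}\le p$, and is a witness for that member with probability at most $pu$. Also $(s-1)pq^{s-1}\le1/\ee$.
\item If $t$ is private to $i$, then $S\setminus A_t=S\setminus\{i\}$. So the key of each member $j$ is $c_j(S\setminus\{i\})$, and the key of $i$ is $b_i$.
\end{itemize}

\emph{Protected individuals.} Call a test \emph{small} if it has at most $B/p$ members. Call $i\in S$ \emph{protected} if any of the following holds:
\begin{enumerate}
\item[(i)] $b_i\ge(1-\eta)B$, or $i$ is ranked first in a heavy witness for $i$;
\item[(ii)] $b_i<(1-\eta)B$ but $a_i>uB$;
\item[(iii)] $i$ is ranked first in at least $B^{1/4}$ of its private tests;
\item[(iv)] some private test of $i$ is not small, or gives $i$ rank at most $1/(pB^2)$;
\item[(v)] $i$ lies in more than $B^3$ small tests.
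\end{enumerate}

To count the individuals satisfying (i), let each test private to $i$ make a payment to $i$. It pays $1/b_i$ if $b_i\ge(1-\eta)B$, and a further $1$ if it is a heavy witness in which $i$ is first. Everyone satisfying (i) receives at least $1$ in total. Given $S\setminus A_t$, the expected payment from test $t$ is at most
\[ \frac{1/\ee+p}{(1-\eta)B}\quad\text{if $t$ is not heavy},\qquad pu+\frac p{(1-\eta)B}+\frac1{\ee B^{3/2}}\quad\text{if $t$ is heavy}. \]
Both are at most $\big(1/(1-\eta)+o(1)\big)\rho$.

The other conditions each contribute $o(T\rho)$ individuals in expectation, as follows.
\begin{itemize}
\item For (ii), at most $T$ individuals have $b_i\ge1$, and given $S$ we have $a_i\sim\mathrm{Bin}(b_i,u)$. Hoeffding's inequality gives the bound $T\ee^{-2u^2\eta^2B}$.
\item For (iii), a test is private to its first member with probability at most $p$. This gives the bound $TpB^{-1/4}$.
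\item For (iv), a test of size $s>B/p$ is private to somebody with probability $spq^{s-1}\le2B\ee^{-B}$. Any test is private to a member of rank at most $1/(pB^2)$ with probability at most $B^{-2}$. This gives the bound $T(2B\ee^{-B}+B^{-2})$.
\item For (v), at most $T/(pB^2)$ individuals lie in so many small tests, and each is infected with probability $p$. This gives the bound $TB^{-2}$.
\end{itemize}
So for large $B$, the expected number of protected individuals is at most $(1+\varepsilon)T\rho$.

\emph{The exchange.} Write $P(S,Y)$ for the joint probability of an infected set $S$ and outcomes $Y$. Fix a pair with $P(S,Y)>0$ and an unprotected $i\in S$. Then $b_i<(1-\eta)B$, and $i$ has at most $uB$ witnesses, all of them small.

Consider a witness in which $i$ has rank $R$. If $R\ge2$, its \emph{substitutes} are the members ranked before $i$, whose keys are at most $b_i$. If $R=1$, the witness is not heavy, so its second member exists and has key below $B^{3/2}$. We then take that member as the only substitute. In either case the substitutes are healthy, and by (iv) their number is
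\[ \max\{R-1,1\}\ge R/2>1/(2pB^2). \]

Build a random set $J$, starting from the empty set, by going through the witnesses for $i$ in order. Whenever a witness does not yet meet $J$, add one of its substitutes, chosen uniformly. Let $\mathcal J$ be the family of possible results. Each $J\in\mathcal J$ has $|J|\le B$, and occurs with probability at most
\[ |J|!\,(2pB^2)^{|J|}\le p^{|J|}(2B^3)^B . \]
These probabilities sum to $1$, so
\begin{equation}\label{eq:mass}
\sum_{J\in\mathcal J}p^{|J|}\ge(2B^3)^{-B}.
\end{equation}

Put $S_J=(S\setminus\{i\})\cup J$. Every positive test meets $S_J$, since $J$ meets every witness for $i$. By (iii), the number of negative tests that meet $S_J$ but not $S$ is at most
\[ \sum_{j\in J}c_j(S\setminus\{i\})\le uB\cdot(1-\eta)B+B^{1/4}\cdot B^{3/2}=:\sigma . \]
Since $p\le1/2$, it follows that
\[ \frac{P(S_J,Y)}{P(S,Y)}\ge(p/q)^{|J|-1}v^\sigma\ge p^{|J|}v^\sigma . \]
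Together with \eqref{eq:mass}, this gives
\begin{equation}\label{eq:switch}
P(S,Y)\le(2B^3)^Bv^{-\sigma}\sum_{J\in\mathcal J}P(S_J,Y).
\end{equation}

\emph{Reversing the exchange.} Sum \eqref{eq:switch} over all triples $(S,Y,i)$ as above for which $i\in\hat S(Y)\subseteq S$. The left side becomes the expected number of unprotected individuals found.

Each pair $(S',Y)$ appearing on the right has $\hat S(Y)\setminus S'=\{i\}$. So it is a pair on which the scheme errs, and it determines $i$. If we are also told the original set of witnesses for $i$, we can recover $J$ as the members of $S'$ lying in those tests, and hence recover $S$. The witnesses are at most $B$ of the small tests containing $i$, so by (v) there are at most $(B^3+1)^B\le(2B^3)^B$ possibilities.

The expected number of unprotected individuals found is therefore at most
\[ (2B^3)^{2B}\,v^{-(1-\eta)uB^2-B^{7/4}}\,\PP(\hat S\not\subseteq S). \]
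For large $B$, this is at most $v^{-uB^2}\PP(\hat S\not\subseteq S)$. Adding the protected individuals proves the lemma.
\end{IEEEproof}

\subsection{The grid scheme}

The exchange suggests what an optimal design should look like. Pools should have size about $1/p$, and different substitutes for one individual should share no tests. We arrange this by pooling along lines in a three-dimensional grid, with the directions of Wenger's construction \cite{wenger}.

The decoder is a noisy relative of the definite defectives algorithm \cite{abj,sj}. As in \cite{hintze}, it spends a few tests on a preliminary classification, which tells it which of the remaining tests are informative.

\begin{lemma}\label{lem:grid}
In the theoretical model, if $p\to0$ and $L=o(\sqrt{\ln T})$, then an explicit scheme achieves $\ETI\le(1+o(1))\ETI_{\mathrm{grid}}$.
\end{lemma}

\begin{IEEEproof}
Define $B$ by $v^{uB^2}=1/T$, so that $\ETI_{\mathrm{grid}}=\ee B$ and $L=o(B)$. Fix $\varepsilon>0$, and put
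\[ s=\lceil1/p\rceil,\qquad r=\lceil(1+\varepsilon)\ee B\rceil,\qquad r'=\lceil\varepsilon B\rceil . \]
Let $Q$ be the least prime that is at least $\max\{s,r+r'\}$. By Bertrand's postulate, $Q=\ee^{o(B)}$.

\emph{The design.} A \emph{block} has one individual for each point of $\mathbb F_Q^3$ whose first coordinate lies in $\{0,\dots,s-1\}$. Choose $r+r'$ distinct directions of the form $(1,\theta,\theta^2)$. Any three are linearly independent, by the Vandermonde determinant. Each of the $Q^2$ lines in each direction meets the block in $s$ individuals, whom we pool in one test. We call the tests in the first $r'$ directions \emph{screening tests}, and the rest \emph{main tests}.

A block uses $(r+r')Q^2=o(T)$ tests, and we take as many disjoint blocks as the budget allows. There are $o(T)$ blocks, and $k\sim T/(r+r')$.

\emph{The decoder.} An individual is a \emph{candidate} if at least $4ur'/5$ of its screening tests are positive. A main test is \emph{free for $j$} if it contains $j$ and no candidate other than $j$. We \emph{accept} a block if both of the following hold:
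\begin{itemize}
\item every non-candidate has at least $B$ free tests, and all its free tests are negative;
\item every candidate has at least $uB$ positive free tests.
\end{itemize}
We declare the candidates in the accepted blocks.

\emph{False declarations.} Condition on $S$ and on the screening outcomes. This fixes the candidates and the free tests. Suppose a block contains a healthy candidate $i$ and has positive conditional probability of being accepted. Then at least $uB$ of the tests free for $i$ contain an infected individual. Choose one infected individual from each such test. They are non-candidates, so each has at least $B$ free tests.

Take two of these choices, $j$ and $j'$. Then $j-i$ and $j'-i$ are nonzero multiples of two different directions. By linear independence, $j-j'$ is not a multiple of any of our directions. So $j\ne j'$, and no test contains both.

Acceptance thus requires at least $uB^2$ specified main tests, each containing an infected individual, to be negative. This has probability at most $v^{uB^2}=1/T$. A union bound over the blocks gives $\PP(\hat S\not\subseteq S)=o(1)$.

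\emph{The number found.} Let $\nu=q^{s-1}\to1/\ee$. The tests containing a given individual are otherwise disjoint, which gives the following distributions.
\begin{itemize}
\item Its number of positive screening tests is $\mathrm{Bin}(r',u)$ if it is infected, and $\mathrm{Bin}(r',u(1-\nu))$ if it is healthy.
\item Its number of main tests with no other infected member is $\mathrm{Bin}(r,\nu)$.
\item If it is infected, its number of witnesses among the main tests is $\mathrm{Bin}(r,u\nu)$.
\end{itemize}
Now $1-1/\ee<4/5<1$ and $r\nu\sim(1+\varepsilon)B$, while a block has only $\ee^{o(B)}$ members. By Hoeffding's inequality and a union bound, with probability $1-\ee^{-\Omega(B)}$ the candidates in a given block are exactly its infected members and the block is accepted.

The expected number of undeclared infected individuals is thus at most $n\ee^{-\Omega(B)}=o(k)$. Hence $K=(1-o(1))k$, and $\ETI\le(1+o(1))(r+r')$. Now let $\varepsilon\to0$.
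\end{IEEEproof}

Note that the bound on false declarations used only the coins. It holds for every infected set, so the scheme remains safe if the prevalence has been misjudged or the infections are correlated.

\subsection{The scheme for very low prevalence}

At lower prevalence, we start from the shortlist of Lemma~\ref{lem:list}. One further batch of tests makes missed infections exponentially rare. A second then multiplies that exponent by a constant times the number of tests per individual. All the tests are chosen in advance, and only the decoding is sequential.

\begin{lemma}\label{lem:sparse}
In the theoretical model, if $p\to0$, then some scheme achieves
\[ \ETI\le(1+o(1))\ETI_{\mathrm{info}}+O(\sqrt{\ln T}), \]
where the implied constant depends only on $u$.
\end{lemma}

\begin{IEEEproof}
Fix $\varepsilon>0$, and put $r=\lceil\varepsilon L+M\sqrt{\ln T}\rceil$, where $M=M(u)$ is chosen below. We use the tests of Lemma~\ref{lem:list} and two extra batches of $T_2=\lceil4rk\rceil$ tests each. In each extra batch, every individual picks $r$ tests uniformly with replacement. We take $n$ as large as the budget allows, so
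\[ T/k\sim(1+\varepsilon)L/C+8r , \]
and $k\to\infty$ because $L=o(T)$.

Say that $j$ \emph{passes a batch against} a set $U$ if at least $ur/4$ of its picks in that batch are positive tests containing no member of $U\setminus\{j\}$. Let $S_2$ be the set of individuals who pass the first extra batch against $S_1$. We declare the members of $S_2$ who pass the second extra batch against $S_2$.

Consider one batch and fixed sets $S$ and $U$, with $|U|\le2k$ and $|S\setminus U|\le k$. We need two estimates.

First, let $j$ be infected. The members of $U\setminus\{j\}$ occupy at most half the tests. Except with probability $\ee^{-\Omega(T_2)}$, at least $uT_2/3$ of the remaining tests have coin $1$. The picks of $j$ are independent of this set of tests, and $T_2\ge r$. By Hoeffding's inequality, there is $c=c(u)>0$ such that, for large $T$,
\begin{equation}\label{eq:A}
\PP(j\text{ does not pass})\le\ee^{-2cr}.
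\end{equation}

Second, let $j$ be healthy. To pass, it needs at least $ur/4$ picks in tests picked by $S\setminus U$. There are at most $r|S\setminus U|$ such tests, so
\begin{equation}\label{eq:B}
\PP(j\text{ passes})\le2^r\big(|S\setminus U|/k\big)^{ur/4}.
\end{equation}

Now condition on $S$ and $S_1$, which are independent of the picks and coins of the extra batches. We may assume $|S|=(1+o(1))k$ and $|S_1\triangle S|=o(k)$. With $U=S_1$, the right side of \eqref{eq:B} is $o(p)$, since $r\ge\varepsilon L$. So $|S_2|\le2k$ whp. By \eqref{eq:A} and Markov's inequality, also $|S\setminus S_2|\le k\ee^{-cr}$ whp.

Condition next on such a set $S_2$, and take $U=S_2$. By \eqref{eq:B}, the probability of any false declaration is at most
\[ 2k\cdot2^r\ee^{-cur^2/4}. \]
Since $k\le T$, this tends to $0$ if $M^2=8/(cu)$. By \eqref{eq:A}, all but $o(k)$ infected individuals are declared. Hence $\ETI\le(1+o(1))T/k$, and we let $\varepsilon\to0$.
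\end{IEEEproof}

\subsection{Proof and consequences of the main theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For (a), Lemma~\ref{lem:info} gives $\ETI\ge(1-o(1))\ETI_{\mathrm{info}}$. Next, apply Lemma~\ref{lem:lower} with $v^{-uB^2}=T^{1-\varepsilon}$, so that $\ee B=\sqrt{1-\varepsilon}\,\ETI_{\mathrm{grid}}$. The last term in that lemma is at most $T^{1-\varepsilon}=o(T/B)$. Letting $\varepsilon\to0$ gives $\ETI\ge(1-o(1))\min\{\ETI_{\mathrm{grid}},\ETI_{\mathrm{ind}}\}$.

For (b), if $L/\sqrt{\ln T}\to\infty$, use Lemma~\ref{lem:sparse}. If $L/\sqrt{\ln T}\to0$, use individual testing for those $T$ with $\ETI_{\mathrm{ind}}\le\ETI_{\mathrm{grid}}$. Along the remaining values of $T$ we have $p\to0$, so Lemma~\ref{lem:grid} applies.

For (c), use individual testing when $p\ge1/\sqrt{\ln T}$, and Lemma~\ref{lem:sparse} otherwise.
\end{IEEEproof}

The theorem describes three regimes, and in each the decoder runs in time polynomial in $n$ and $T$.
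\begin{itemize}
\item When $L\gg\sqrt{\ln T}$, one stage is asymptotically as efficient as any adaptive scheme. This includes the scaling $p=n^{-(1-\alpha)}$ of \cite{aldridge}, for every $\alpha\in(0,1)$.
\item When $L\ll\sqrt{\ln T}$ and $p$ is below
\[ p_c=\frac1\ee\sqrt{\frac{\ln(1/v)}{u\ln T}}, \]
the square-root law holds. To first order, the cost of finding a case does not depend on the prevalence.
\item When $p\ge p_c$, individual testing is asymptotically optimal.
\end{itemize}

Both pooled schemes find all but a vanishing proportion of the infected individuals they sample, so the theorem also applies to a fixed population. For example, take $n$ individuals with $p=1/\ln^2n$, tested nonadaptively. Finding almost all the infected individuals costs $O(\ln\ln n)$ tests per case if $o(k)$ false declarations are tolerated, by Lemma~\ref{lem:list}. If none is tolerated, it costs
\[ (1+o(1))\,\ee\sqrt{\frac{\ln n}{u\ln(1/v)}} \]
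tests per case. If in addition nobody may be missed, it costs $\Omega(\ln n)$ tests per case \cite{bps}.

We have not determined the leading constant when $L$ is of the same order as $\sqrt{\ln T}$, and we do not claim that the lower bound is tight there.

\end{document}
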